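\documentclass{article}
\usepackage{times}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{Envy-Free Allocations Exist for Bounded Integer Marginals:\\ Sublinear Charity for All $n$, Bounded Charity for Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of $m$ indivisible items must be left unallocated, or given to \emph{charity}, so that the rest can be divided among $n$ agents with no envy at all. Our valuations need not be additive, submodular or monotone. Only their marginal values are restricted.

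Suppose that the marginals are integers in $[-k,k]$. We prove that a charity of $O(\sqrt{n^3km\log n})$ items suffices for every $n$. If $n$ is a prime power, then $(n-1)^2(k+1)$ items suffice, however large $m$ is, while $(n-1)k$ can be necessary. For prime-power $n$ we also classify all sets of real marginal values: the charity can be bounded independently of $m$ if and only if the set is finite.

For marginals in $\{0,1\}$ and every $n$, we strengthen the EFX theorem of \citet{BSY}. We compute in polynomial time a complete EFX allocation that becomes envy-free when at most $n-1$ items are deleted, and also when each agent is paid a subsidy of $0$ or $1$.
\end{abstract}

\section{Introduction}
\emph{Fair division} asks how to share resources among agents with different preferences. Its basic criterion is \emph{envy-freeness}: nobody should prefer another agent's bundle to her own. With indivisible items this can be impossible, and so most of the literature works with relaxations. A prominent one is \emph{envy-freeness up to any item} (EFX) \citep{CKM}. We now know that even EFX can fail for monotone submodular valuations \citep{AMM}, although it can be achieved for all monotone valuations by donating at most $n-1$ items \citep{CKMS}.

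\citet{BSY} found a different way to obtain fairness. They proved that complete EFX allocations exist whenever every marginal value is $0$ or $1$, removing the submodularity assumption of \citet{BEF}. Their theorem allows both complements and substitutes. Its only hypothesis is the set of values that a marginal can take.

We investigate how much fairness a hypothesis of this kind can give. The answer is that it gives envy-freeness itself, at the price of a small donation. Some hypothesis is clearly needed. If all agents have the same additive valuation and no two sets have the same value, then the only envy-free allocation is the empty one.

The algorithms of \citet{CKMS} and \citet{BSY} repeatedly improve a fair partial allocation. For exact envy-freeness, simply enlarging the bundles can fail as soon as the marginals are not binary. For example, take two agents and two special items $a$ and $b$, and let both agents have the following valuation:
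\begin{itemize}
\item $v(S)=2|S|-1$ if $a\in S$ and $|S|\ge2$;
\item $v(S)=2|S|$ otherwise.
\end{itemize}
Every marginal is $1$ or $2$, and $(\{a\},\{b\})$ is envy-free. No proper extension of it is envy-free, however many items remain. Once the first bundle grows its value is odd, while the value of the second is always even.

More generally, color the subsets of the items with $0,\ldots,k-1$, giving color $0$ to the empty set, and let every agent value $S$ at $k|S|$ plus its color. An envy-free allocation with little charity then consists of $n$ large disjoint sets of the same size and color. This is the subject of the Kneser theorems of \citet{Lov} and \citet{AFL}, which suggests that global arguments are needed.

\subsection{Our Results}
The table shows our bounds on the number of items left unallocated by an exactly envy-free allocation. The first three rows do not assume monotonicity. The lower bounds are worst cases over $m$.

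\begin{center}
\begin{tabular}{lllll}
\hline
Marginal values & Number of agents & Upper bound & Lower bound & Theorem\\
\hline
integers in $[-k,k]$ & prime power & $(n-1)^2(k+1)$ & $(n-1)k$ & \ref{thm:main}(a)\\
integers in $[-k,k]$ & any & $4\sqrt{n^3km\ln n}$ & $(n-1)k$ & \ref{thm:main}(b)\\
at most $s$ reals per agent & prime power & a function of $n,s$ & $(n-1)(s-1)$ & \ref{thm:finite}\\
$\{0,1\}$ & any & $n-1$ & $n-1$ & \ref{thm:binary}\\
\hline
\end{tabular}
\end{center}

The first row is optimal in $k$ for each fixed prime power $n$, and is within one item of optimal for two agents. By rounding, it also applies to \emph{arbitrary} valuations with marginals in $[-1,1]$. For a fixed prime power $n$, the worst-case charity needed to bring all envy below $\varepsilon$ is $\Theta(1/\varepsilon)$ (Corollary~\ref{cor:eps}). The third row yields a dichotomy: for prime-power $n$, a set of marginal values guarantees bounded charity exactly when it is finite. The allocation in the last row is obtained by deleting items from a complete EFX allocation, which is also envy-free with subsidies in $\{0,1\}$. Thus a single allocation has the guarantees of both \citet{BSY} and \citet{BKNS}.

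The idea behind the first row is to divide the items into $n$ \emph{menus} of bundles. A theorem of Borsuk--Ulam type makes an agent's best value exactly the same in every menu. The second row avoids the prime-power assumption by combining Harris' correlation inequality with the KKM lemma. The third row uses Steenrod's power construction.

Only the last row comes with a polynomial-time algorithm. For general integer marginals, we do not obtain a bound independent of $m$ when $n$ is not a prime power.

\subsection{Related Work}
Donation was used to obtain EFX by \citet{CGH} and \citet{CKMS}. \citet{BBH} study the complexity of removing envy from a given allocation by donation. Exact envy-freeness for non-additive valuations has been established in random models \citep{BHPV,Man}, whereas our results hold in the worst case.

The closest worst-case result that we know concerns \emph{chores}. If all marginals lie in $\{-1,0\}$, then an envy-free allocation leaves at most $n-1$ items unallocated \citep{TWYZ}. We are not aware of an earlier bound for general valuations with larger sets of marginals. For binary goods, \citet{BKNS} proved that subsidies in $\{0,1\}$ eliminate envy. \citet{SS} proved the analogue for chores with an allocation that is also envy-free up to one item, and noted that the construction for goods lacks this guarantee. Theorem~\ref{thm:binary} supplies it, in the stronger form of EFX.

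Equivariant topology has been used to split resources since the work of \citet{Alon}. For non-additive valuations and prime-power $n$, it gives bounded discrepancy \citep{DF,HMMS} and approximate envy-freeness \citep{DI}. Recent preprints obtain approximate fairness for one valuation and any number of parts \citep{BFD,EPC}, the second by means of Kneser hypergraphs. These guarantees allow a difference in value, or remove items separately for each comparison. We use the same topological framework, but we remove one set of items and leave no envy.

\section{Preliminaries}
There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ items. Agent $i$ has a valuation $v_i:2^M\to\R$ with $v_i(\emptyset)=0$. Its \emph{marginals} are the numbers $v_i(S\cup\{g\})-v_i(S)$ for $g\notin S$. For a positive integer $k$, a valuation is \emph{$k$-integral} if its marginals are integers in $[-k,k]$. It is \emph{binary} if they lie in $\{0,1\}$. We write $r^+=\max\{r,0\}$, and $\|\cdot\|$ is the maximum norm.

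An \emph{allocation} $(A_1,\ldots,A_n)$ consists of pairwise disjoint subsets of $M$. Its \emph{charity} is the number of items in $P=M\setminus\bigcup_iA_i$. It is \emph{complete} if $P=\emptyset$.

\begin{definition}[Envy-Freeness and EFX]
An allocation is \textbf{envy-free} if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. For monotone valuations, it is \textbf{EFX} if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$.
\end{definition}

\subsection{Lower Bounds on Charity}
\begin{proposition}\label{prop:lower}
The empty allocation is the only envy-free allocation in each of the following:
\begin{enumerate}
\item[(a)] some instance with $(n-1)k$ items and marginals in $\{0,\ldots,k\}$;
\item[(b)] for every $m$ and every infinite $\Sigma\subseteq\R$, some instance with $m$ items and marginals in $\Sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use identical valuations, so all bundles of an envy-free allocation have the same value.

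For (a), take $n-1$ items of each weight $1,\ldots,k$, and value a nonempty set at its largest weight. A positive common value would require $n$ items of one weight.

For (b), choose $m$ weights from $\Sigma$ one at a time, each outside the finite set of $\{-1,0,1\}$-combinations of the earlier ones. The additive valuation with these weights gives different values to different sets. Hence all the bundles are equal, and so they are empty.
\end{proof}

\subsection{Fractional Allocations and Symmetry}\label{sec:top}
The fractional allocations form the polytope $\{x\in[0,1]^{N\times M}:\sum_jx_{jg}=1\text{ for all }g\}$, a product of simplices. For $D\ge1$, let $X_D$ be the union of its faces of dimension at most $D$. Since the polytope is contractible, $X_D$ is $(D-1)$-connected. At every $x\in X_D$, all but at most $D$ items are \emph{integral}, meaning that $x_{jg}=1$ for some $j$.

Suppose now that $n=p^a$ with $p$ prime. Identify $N$ with the group $G=(\Z/p)^a$, which acts on $N$ by translation and hence acts on $X_D$. It also acts on $W=\{y\in\R^N:\sum_jy_j=0\}$. All cohomology has coefficients in $\F_p$, and $H_G^*$ denotes Borel equivariant cohomology. Let $e\in H^{n-1}(BG)$ be the Euler class of $W$. We use three standard facts \citep{Hsiang,Vol}.
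\begin{itemize}
\item[(E1)] No power of $e$ is zero.
\item[(E2)] If a $G$-space $Y$ has an equivariant map to $W^t\setminus\{0\}$, then $e^t$ maps to zero in $H_G^*(Y)$.
\item[(E3)] If $Y$ is $(D-1)$-connected, then $H^j(BG)\to H^j_G(Y)$ is injective for $j\le D$.
\end{itemize}
A \emph{symmetric family} on a $G$-space is a tuple $(\varphi_j)_{j\in N}$ of continuous real functions with $\varphi_{\gamma+j}(\gamma x)=\varphi_j(x)$ for all $\gamma\in G$. It is \emph{balanced} at $x$ if $\varphi_j(x)$ does not depend on $j$. Subtracting the mean turns a symmetric family into an equivariant map to $W$, whose zeros are the balanced points. So (E1)--(E3) give the following known lemma.

\begin{lemma}[\citealp{Vol}]\label{lem:vol}
Let $n$ be a prime power and $D=(n-1)t$. Any $t$ symmetric families on $X_D$ are simultaneously balanced at some point.
\end{lemma}

\section{Existence of Envy-Free Allocations for Integer Marginals}
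This section proves our main theorem.

\begin{theorem}\label{thm:main}
Suppose that all $n\ge2$ valuations are $k$-integral.
\begin{enumerate}
\item[(a)] If $n$ is a prime power, there is an envy-free allocation with charity at most $(n-1)^2(k+1)$.
\item[(b)] For every $n$, there is an envy-free allocation with bundles of equal size and charity at most $4\sqrt{n^3km\ln n}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:eps}
Let $n$ be a prime power, let $0<\varepsilon\le1$, and suppose that all marginals lie in $[-1,1]$. There is an allocation with charity at most $(n-1)^2(\lceil1/\varepsilon\rceil+1)$ in which $v_i(A_j)<v_i(A_i)+\varepsilon$ for all $i,j$. A charity of $(n-1)\lfloor1/\varepsilon\rfloor$ can be necessary for this.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(a) to the valuations $\lfloor v_i/\varepsilon\rfloor$, which are $\lceil1/\varepsilon\rceil$-integral. For the lower bound, take $k=\lfloor1/\varepsilon\rfloor$ in Proposition~\ref{prop:lower}(a) and multiply the valuation by $\varepsilon$.
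\end{proof}

We develop the tools for the two parts in turn and complete both proofs in Section~\ref{sec:proof}.

\subsection{Menus}
A point of $X_D$ can be rounded in many ways. The best value among all roundings can jump by $kD$ under an arbitrarily small move of the point, which is too much for our purpose. We therefore admit only roundings of small cost.

\begin{definition}[Menu]
For $x\in X_D$, $j\in N$ and $S\subseteq M$, the \textbf{cost} of $S$ is
\[
c_j(x,S)=4(D+1)\Big(\sum_{g\in S}\big(\tfrac34-x_{jg}\big)^++\sum_{g\notin S}\big(x_{jg}-\tfrac34\big)^+\Big).
\]
The $j$-th \textbf{menu} at $x$ consists of the sets $S$ with $c_j(x,S)<D+1$.
\end{definition}

\begin{lemma}\label{lem:menu}
Every menu is nonempty. Choosing one set from each menu at $x$ gives an allocation with charity at most $D$. If $c_j(x,S)\ge D+1$, then adding or removing a suitable single item lowers the cost by at least $1$.
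\end{lemma}
\begin{proof}
The set $\{g:x_{jg}\ge3/4\}$ has cost zero. A set in menu $j$ contains only items with $x_{jg}>1/2$, so sets from different menus are disjoint. It contains every item with $x_{jg}=1$, so all integral items are allocated.

An integral item contributes either $0$ or at least $D+1$ to the cost, and there are at most $D$ other items. So if the cost is at least $D+1$, some item contributes at least $1$. Changing whether that item belongs to $S$ makes its contribution zero.
\end{proof}

Let $b_i(x)$ be the largest value of $v_i$ on any set in any of the $n$ menus at $x$. This integer is not continuous in $x$. We approximate it by
\[
h_i(x)=\max_{j\in N,\;S\subseteq M}\Big(v_i(S)-k\big(c_j(x,S)-D\big)^+\Big),
\]
which is continuous and is unchanged when the bundles of $x$ are permuted. The point of the next lemma is that the error does not depend on $D$.

\begin{lemma}\label{lem:track}
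If $v_i$ is $k$-integral, then $b_i(x)-k<h_i(x)\le b_i(x)$ for all $x\in X_D$.
\end{lemma}
\begin{proof}
A set in a menu pays a penalty smaller than $k$, which gives the first inequality.

For the second, take a pair $(j,S)$ attaining $h_i(x)$ whose cost is as small as possible. If its cost were at least $D+1$, the change in Lemma~\ref{lem:menu} would lower the penalty by at least $k$ and the value by at most $k$. This would give a maximizer of smaller cost. Hence $S$ is in menu $j$, and $h_i(x)\le v_i(S)\le b_i(x)$.
\end{proof}

\subsection{Heavy Families}\label{sec:heavy}
Here $n\ge2$ is arbitrary and the valuations are $k$-integral. Put
\[
\Lambda=3n^2k\ln n,\qquad \Delta=2\sqrt{\Lambda m/n},\qquad q=\lceil m/n-\Delta\rceil .
\]
We assume in this subsection that $\Delta<m/n$, so that $q\ge1$. All families below consist of $q$-element subsets of $M$. We write $v(S)=(v_1(S),\ldots,v_n(S))$ and compare vectors coordinatewise.

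\begin{definition}[Mass]
Let $R$ contain each item independently with probability $1/n$. The \textbf{mass} of a family $\cF$ is
\[
\mu(\cF)=-\ln\Pr[\text{no member of $\cF$ is a subset of }R].
\]
\end{definition}

Mass is finite and monotone, and the empty family has mass zero. The inequality of \citet{Harris} states that decreasing events are positively correlated under a product measure. Therefore
\begin{equation}\label{eq:sub}
\mu(\cF\cup\cF')\le\mu(\cF)+\mu(\cF').
\end{equation}
This way of bounding a union goes back to \citet{Kleitman}. The Chernoff bound gives
\[
\Pr[|R|<q]\le\exp\big(-\Delta^2n/(2m)\big)=\exp(-2\Lambda),
\]
so the family of all $q$-sets has mass at least $2\Lambda$.

\begin{lemma}\label{lem:band}
Let $w$ be a real function on $q$-sets that changes by at most $2k$ when one item is exchanged for another. Let $s$ be the least number with $\mu(\{S:w(S)\le s\})\ge\Lambda$. Then the band $\{S:s-2k<w(S)\le s\}$ has mass at least $\Lambda-1$.
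\end{lemma}
\begin{proof}
Since $w$ takes finitely many values, the family $\{w<s\}$ has mass less than $\Lambda$. By \eqref{eq:sub}, the family $\{w\ge s\}$ has mass at least $\Lambda$. Thus, with probability at least $1-2\exp(-\Lambda)$, the set $R$ contains both a $q$-set with $w\le s$ and a $q$-set with $w\ge s$.

In that event, pass from the first to the second by exchanges inside $R$. The last set on the way with $w\le s$ lies in the band. Hence the band has mass at least $\Lambda-\ln2$.
\end{proof}

\begin{lemma}\label{lem:kkm}
There is $U\in\Z^N$ such that, for every $i$, the family
\[
\cG_i=\{S:v(S)\le U,\ v_i(S)\ge U_i-2k\}
\]
has mass at least $(\Lambda-1)/n$.
\end{lemma}
\begin{proof}
Let $L=2nk(m+1)$. For a probability vector $z\in\R^N$, put $w_z(S)=\max_i(v_i(S)+Lz_i)$, and let $s(z)$ be the number that Lemma~\ref{lem:band} assigns to $w_z$. We have $|s(z)-s(z')|\le\max_S|w_z(S)-w_{z'}(S)|$. So the functions $u_i(z)=s(z)-Lz_i$ are continuous. The band of $w_z$ is the union of the $n$ families
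\[
\cB_i(z)=\{S:v(S)\le u(z),\ v_i(S)>u_i(z)-2k\}.
\]
By \eqref{eq:sub}, one of them has mass at least $(\Lambda-1)/n>0$.

We claim that $\cB_i(z)\neq\emptyset$ implies $z_i>0$. Take $S\in\cB_i(z)$ and an agent $l$ with $z_l\ge1/n$. Then
\[
v_i(S)+Lz_i>s(z)-2k\ge v_l(S)+L/n-2k.
\]
All values lie in $[-km,km]$, so $Lz_i>L/n-2km-2k=0$, as claimed.

Let $C_i$ be the closure of $\{z:\mu(\cB_i(z))\ge(\Lambda-1)/n\}$. Every $z$ lies in some $C_i$ with $z_i>0$. The KKM lemma \citep{KKM} states that closed subsets of the simplex with this property have a common point $z^*$.

Set $U_l=\lfloor u_l(z^*)\rfloor$ for all $l$. For each $i$, choose $z$ with $\mu(\cB_i(z))\ge(\Lambda-1)/n$ so close to $z^*$ that $U_l-1<u_l(z)<U_l+1$ for all $l$. Since the values are integers, $\cB_i(z)\subseteq\cG_i$.
\end{proof}

The next lemma removes the remaining error of $2k$.

\begin{lemma}\label{lem:peel}
For $V\in\Z^N$, let $\cF_i(V)=\{S:v(S)\le V,\ v_i(S)=V_i\}$. There is a vector $V$ with $\mu(\cF_i(V))>\ln n$ for every $i$.
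\end{lemma}
\begin{proof}
Start from $V=U$, as given by Lemma~\ref{lem:kkm}. While some $i$ has $\mu(\cF_i(V))\le\ln n$, decrease $V_i$ by one. Such a step removes exactly the family $\cF_i(V)$ from $\{S:v(S)\le V\}$.

Suppose that some $V_i$ reaches $U_i-2k-1$, and consider the first time this happens. At most $2kn+1$ steps have been made, and every member of $\cG_i$ has been removed. By \eqref{eq:sub},
\[
(\Lambda-1)/n\le\mu(\cG_i)\le(2kn+1)\ln n .
\]
This gives $(kn^2-n)\ln n\le1$, which is false because the left side is at least $2\ln2$. So the coordinates of $V$ are bounded below, and the process stops at a vector with the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\noindent\textbf{Proof of part (a):}
Let $D=(n-1)^2(k+1)$ and fix an agent $i_0$. For each agent $i\ne i_0$ and each residue $r$ modulo $k+1$, define a symmetric family on $X_D$ by
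\[
\varphi^{i,r}_j(x)=\sum_{S:\;v_i(S)\equiv r}\big(D+1-c_j(x,S)\big)^+\,\big(v_i(S)-h_i(x)+1\big)^+ .
\]
There are $(n-1)(k+1)$ families. By Lemma~\ref{lem:vol}, they are all balanced at some $x$.

Fix $i\neq i_0$ and write $b_i=b_i(x)$. If $S$ contributes a positive term to $\varphi_j^{i,r}(x)$, then $S$ is in menu $j$. Moreover $v_i(S)>h_i(x)-1>b_i-k-1$ by Lemma~\ref{lem:track}, so $v_i(S)\in\{b_i-k,\ldots,b_i\}$. These $k+1$ integers have distinct residues. Conversely, a set of value $b_i$ in menu $j$ contributes a positive term for its residue, because $h_i(x)\le b_i$.

Take $r\equiv b_i$. We have shown that $\varphi_j^{i,r}(x)>0$ if and only if menu $j$ contains a set of value exactly $b_i$. This holds for some $j$ by the definition of $b_i$. Since the family is balanced, it holds for every $j$.

Now let agent $i_0$ take her best set from any menu. Assign the other menus arbitrarily to the other agents, one each, and let agent $i$ take a set of value $b_i$ from hers. Every agent receives her largest value over all the menus, so there is no envy. By Lemma~\ref{lem:menu}, the bundles are disjoint and the charity is at most $D$. \qed

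\medskip
\noindent\textbf{Proof of part (b):}
Use the parameters of Section~\ref{sec:heavy}. Then $n\Delta=2\sqrt{3n^3km\ln n}$ is within the claimed bound. If $\Delta\ge m/n$, the empty allocation suffices.

Otherwise take $V$ from Lemma~\ref{lem:peel}. Give each item to an independent, uniformly random agent, and let $R_i$ be the set given to $i$. Each $R_i$ has the distribution of $R$. So the probability that it contains no member of $\cF_i(V)$ is less than $1/n$. By the union bound, there is an outcome in which every $R_i$ contains some $A_i\in\cF_i(V)$.

These bundles are disjoint, have size $q$, and satisfy $v_i(A_i)=V_i\ge v_i(A_j)$. The charity is $m-nq\le n\Delta$. \qed

\section{Existence for Finitely Many Marginal Values}
Theorem~\ref{thm:main} does not cover marginals such as $\{1,\sqrt2\}$, and its bounds grow with the size of the marginals. For prime-power $n$, it is in fact enough to bound their number.

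\begin{theorem}\label{thm:finite}
Let $n$ be a prime power, and suppose that each valuation has at most $s$ distinct marginals. There is an allocation, with charity bounded by a function of $n$ and $s$ alone, in which every agent values all $n$ bundles equally.

Consequently, for prime-power $n$ and nonempty $\Sigma\subseteq\R$, the instances with marginals in $\Sigma$ have envy-free allocations with uniformly bounded charity if and only if $\Sigma$ is finite.
\end{theorem}

We derive this from an exact splitting lemma for vector-valued functions.

\begin{lemma}\label{lem:cons}
Let $n$ be a prime power and let $d,k$ be positive integers. Suppose that $f:2^M\to\Z^d$ satisfies $\|f(S\cup\{g\})-f(S)\|\le k$ for all $S$ and $g$. Then there is an allocation with $f(A_1)=\cdots=f(A_n)$ and charity at most $(n-1)\big(d+(2dk+4)^d\big)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:cons}}
We look for bundles whose values lie near a common point $\tau$ and have the same residue modulo a fixed integer. The distance to $\tau$ must not depend on the number of fractional items. We achieve this by using a cohomology class of degree $d$, whose construction involves only cells of dimension at most $d$.

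Put $C=dk+1$, $K=2C+2$, $t=K^d$, $D=(n-1)(d+t)$ and $X=X_D$. We use the notation of Section~\ref{sec:top}.

\paragraph{Step 1: a class for one bundle.}
Let $Q=[0,1]^M$, and identify its vertices with the subsets of $M$. For $y\in Q$, put
\[
\pi_y(S)=\prod_{g\in S}y_g\prod_{g\notin S}(1-y_g),\qquad F(y)=\sum_S\pi_y(S)f(S).
\]
The sets with $\pi_y(S)>0$ are the vertices of the smallest face of $Q$ containing $y$.

Let $T=[-L,L]^d$ for an integer $L\ge C+\max_S\|f(S)\|$, subdivided into unit cubes. Let $B$ be the union of the cells $\kappa\times\sigma$ of $Q\times T$ such that $\|f(S)-\tau\|\ge C$ for all vertices $S$ of $\kappa$ and all $\tau\in\sigma$. This is a subcomplex containing $Q\times\partial T$. By considering the smallest cell containing $(y,\tau)$, we see that
\begin{equation}\label{eq:near}
(y,\tau)\notin B\quad\Longrightarrow\quad \pi_y(S)>0\ \text{ and }\ \|f(S)-\tau\|<C+1\ \text{ for some }S.
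\end{equation}

Let $B'$ be the union of $Q\times\partial T$ and the $d$-skeleton of $B$. The map $(y,\tau)\mapsto\tau-F(y)$ has no zero on $B'$. On $Q\times\partial T$ this follows from the choice of $L$. On a cell $\kappa\times\sigma$ of $B$ with $\dim\kappa\le d$, it holds because $F(y)$ is within $dk<C$ of the value at any vertex of $\kappa$.

Pull back the generator of $H^d(\R^d,\R^d\setminus\{0\})$ along this map. Since $H^d(B,B')=0$, the resulting class in $H^d(Q\times T,B')$ lifts to a class
\[
\alpha\in H^d(Q\times T,B).
\]
The homotopy $\tau-\lambda F(y)$, for $0\le\lambda\le1$, has no zero on $Q\times\partial T$. Hence the restriction of $\alpha$ to $(Q\times T,Q\times\partial T)$ is the pullback of a generator $\theta\in H^d(T,\partial T)$.

\paragraph{Step 2: an equivariant class for all bundles.}
We use Steenrod's power construction, in the form given by \citet[Section 4.L]{Hatcher}. Let $(E,*)$ be an Eilenberg--MacLane complex of type $(\F_p,d)$, with fundamental class $\iota$. Write $(E,*)^n$ for the pair formed by $E^n$ and the set of tuples having some coordinate $*$.

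By the K\"unneth formula, this pair has no cohomology below degree $dn$. In degree $dn$ its cohomology is the line spanned by $\iota\times\cdots\times\iota$, on which the $p$-group $G$ acts trivially. By the Serre spectral sequence, this generator is the restriction of a class $\omega\in H_G^{dn}((E,*)^n)$.

Represent $\alpha$ by a map $\psi:(Q\times T,B)\to(E,*)$, and $\theta$ by a map $\psi_0:(T,\partial T)\to(E,*)$. As $B$ is a subcomplex, we may take $\psi$ to equal $*$ on an open set $B^+\supseteq B$. For $x\in X$, define $y_j(x)\in Q$ by $y_j(x)_g=(2x_{jg}-1)^+$. Let
\[
Z=\{(x,\tau)\in X\times T:(y_j(x),\tau)\in B^+\text{ for some }j\}.
\]
With $G$ acting trivially on $T$, this is an invariant open set containing $X\times\partial T$. The formula $\Gamma(x,\tau)=(\psi(y_j(x),\tau))_{j\in N}$ defines an equivariant map $(X\times T,Z)\to(E,*)^n$. Put
\[
\beta=\Gamma^*\omega\in H_G^{dn}(X\times T,Z).
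\]

We claim that $\beta$ restricts to a nonzero scalar multiple of $e^d\theta$ on $(X\times T,X\times\partial T)$. By Step 1, $\psi$ is homotopic to $(y,\tau)\mapsto\psi_0(\tau)$ as a map of the pair $(Q\times T,Q\times\partial T)$. So on $(X\times T,X\times\partial T)$, the map $\Gamma$ is equivariantly homotopic to $(x,\tau)\mapsto(\psi_0(\tau),\ldots,\psi_0(\tau))$.

The pullback of $\omega$ to $(T,\partial T)^n$ under $\psi_0\times\cdots\times\psi_0$ restricts to $\theta\times\cdots\times\theta$ in ordinary cohomology. It is therefore the Thom class of the representation $(\R^d)^n=\R^d\oplus W^d$. Its restriction to the diagonal $\R^d$ is, up to orientation, $\theta$ times the Euler class $e^d$ of $W^d$. This proves the claim.

\paragraph{Step 3: balancing the residues.}
For each of the $t$ residues $\rho\in(\Z/K)^d$, define a symmetric family on $X\times T$ by
\[
\varphi^\rho_j(x,\tau)=\sum_{S:\;f(S)\equiv\rho}\pi_{y_j(x)}(S)\,\big(C+1-\|f(S)-\tau\|\big)^+ .
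\]
Let $O$ be the invariant open set on which at least one $\varphi^\rho_j$ is positive. By \eqref{eq:near}, $O\cup Z=X\times T$.

Suppose that no point of $O$ balances all $t$ families. Then $O$ maps equivariantly to $W^t\setminus\{0\}$. By (E2), $e^t$ lifts to $H_G^*(X\times T,O)$. The product $e^t\beta$ then comes from $H_G^*(X\times T,O\cup Z)=0$, so it is zero.

By Step 2, it follows that $e^{t+d}\theta=0$ in $H_G^*(X\times T,X\times\partial T)$. Multiplication by $\theta$ is the suspension isomorphism, so $e^{t+d}=0$ in $H_G^D(X)$. This contradicts (E1) and (E3).

Hence all the families are balanced at some $(x,\tau)\in O$. For some $\rho$, we then have $\varphi_j^\rho(x,\tau)>0$ for every $j$. Let $A_j$ be a set contributing a positive term. The vectors $f(A_j)$ are congruent modulo $K$, and any two are at distance less than $2C+2=K$. So they are equal. Finally, $\pi_{y_j(x)}(A_j)>0$ gives
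\[
\{g:x_{jg}=1\}\subseteq A_j\subseteq\{g:x_{jg}>1/2\}.
\]
Thus the bundles are disjoint and the charity is at most $D$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}
We may assume $m\ge1$. Let a valuation $v$ have the distinct marginals $\delta_1,\ldots,\delta_r$, where $r\le s$. Let $J\subseteq\R^r$ be the solution space of all equations of the form $z_a+z_b=z_c+z_l$ that are satisfied by $\delta=(\delta_1,\ldots,\delta_r)$. Only finitely many such systems exist for a given $s$. So $J$ has a basis of integer vectors whose entries are bounded in absolute value by an integer $k_s$ depending only on $s$.

For $z\in J$, define $v^z(S)$ as follows. Add the items of $S$ one at a time, and count $z_a$ whenever the marginal of $v$ is $\delta_a$. Swapping two consecutive items does not change the total, by one of the equations defining $J$. So $v^z$ is well defined. It is linear in $z$, and $v^\delta=v$. Hence $v$ is a real linear combination of at most $s$ valuations that are $k_s$-integral.

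Collect these valuations, over all agents, into one function $f:2^M\to\Z^d$ with $d\le ns$. Lemma~\ref{lem:cons} gives an allocation on whose bundles $f$ is constant, with charity bounded in terms of $n$ and $s$. Every $v_i$ is then constant on the bundles too.

This proves the first statement, and with it the second for finite $\Sigma$. Proposition~\ref{prop:lower}(b) covers infinite $\Sigma$. \qed

\section{Envy-Freeness and EFX for Binary Valuations}
For binary valuations, we obtain the optimal charity for every number of agents. We assume that each valuation can be evaluated by an oracle.

\begin{theorem}\label{thm:binary}
For any number of agents with binary valuations, one can compute in polynomial time a complete allocation, with at most $n-1$ of its bundles marked, such that:
\begin{enumerate}
\item[(a)] the allocation is EFX;
\item[(b)] deleting one arbitrary item from each marked bundle makes it envy-free;
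\item[(c)] there are subsidies $p_i\in\{0,1\}$, of total at most $n-1$, with $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j$.
\end{enumerate}
\end{theorem}

The charity in (b) is optimal by Proposition~\ref{prop:lower}(a) with $k=1$.

\subsection{The Algorithm}
The algorithm uses the minimal envied subsets of \citet{CKMS} and the pre-envy cycles of \citet{BSY}. As in \citet{Bei} and \citet{TWYZ}, it works with components of a graph that records ties. The added ingredient is that ties are measured against thresholds, which are raised for a whole component at once.

We keep an allocation, an integer threshold $U_i\ge0$ for each agent, and marks on some bundles. A mark travels with its bundle. Write $t_j=1$ if $A_j$ is marked and $t_j=0$ otherwise. We maintain two invariants.
\begin{itemize}
\item[(I1)] $v_i(A_j)-t_j\le U_i$ for all $i,j$, with equality when $i=j$.
\item[(I2)] $v_i(S)\le U_i$ for every agent $i$ and every proper subset $S$ of a marked bundle.
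\end{itemize}
The \emph{tight graph} has an edge $i\to j$ whenever $v_i(A_j)-t_j=U_i$. A \emph{source component} is a strongly connected component that no edge enters from outside. One always exists.

\begin{algorithm}[H]
\caption{An EFX allocation that is envy-free after at most $n-1$ deletions}\label{alg:main}
Start with empty unmarked bundles, $P=M$, and all thresholds $0$\;
\While{true}{
  Let $C$ be a source component of the tight graph\;
  \uIf{all bundles of agents in $C$ are marked}{
    \textbf{Rule $R_0$:} unmark them, and increase $U_i$ by $1$ for every $i\in C$\;
  }
  \uElseIf{$P=\emptyset$}{
    \Return the allocation and its marks\;
  }
  \Else{
    Choose $j\in C$ with $A_j$ unmarked, and choose $g\in P$\;
    \eIf{$v_i(A_j\cup\{g\})\le U_i$ for all $i$}{
      \textbf{Rule $R_1$:} move $g$ from $P$ to $A_j$\;
    }{
      \textbf{Rule $R_2$:} find a minimal $S\subseteq A_j\cup\{g\}$ such that $v_c(S)>U_c$ for some agent $c$\;
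      Find a simple path $j=i_0\to\cdots\to i_r=c$ in the tight graph, with $r=0$ if $c=j$\;
      For each $l<r$, give $i_l$ the old bundle of $i_{l+1}$\;
      Give $S$ to $c$, mark it, and let $P$ be the set of unallocated items\;
    }
  }
}
\end{algorithm}

\begin{lemma}\label{lem:inv}
Every step of Algorithm~\ref{alg:main} can be carried out in polynomial time and preserves (I1) and (I2).
\end{lemma}
\begin{proof}
Consider $R_0$. For $i,j\in C$, both sides of (I1) increase by one. For $i\notin C$ and $j\in C$, there was no edge $i\to j$, so the inequality had slack at least one. For $j\notin C$, the left side is unchanged, and so is the threshold of $j$. Thresholds only increase, so (I2) is preserved.

Under $R_1$, the inequalities in (I1) hold by the condition of the rule. Equality for agent $j$ follows from monotonicity. No marked bundle changes.

For $R_2$, we find $S$ by removing items one at a time, as long as some agent values the result above her threshold. By monotonicity, the final set satisfies (I2). Since the marginals are binary,
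\[
U_c+1\le v_c(S)\le v_c(A_j\cup\{g\})\le v_c(A_j)+1\le U_c+1 .
\]
So equality holds throughout, and $c\to j$ is an edge. As $C$ is a source component, $c\in C$, and the required path exists.

Each $i_l$ with $l<r$ receives a bundle along a tight edge, so her equality in (I1) is preserved. For the new marked bundle, $v_i(S)-1\le v_i(A_j)\le U_i$ for every $i$, with equality throughout for its owner $c$. The other bundles have at most changed owners.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}
The invariants hold at the start, and hence always by Lemma~\ref{lem:inv}. By (I1), the social welfare $\sum_iv_i(A_i)$ equals $\sum_i(U_i+t_i)$, and it is at most $m$. Rule $R_2$ increases it by one, and the other rules leave it unchanged. So $R_2$ is applied at most $m$ times.

Rule $R_0$ removes at least one mark, so it too is applied at most $m$ times. Rule $R_1$ can be applied at most $m$ times without an intervening $R_2$. The algorithm therefore stops after $O(m^2)$ iterations, with a complete allocation in which some bundle is unmarked.

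For (a), we have $v_i(A_j\setminus\{g\})\le U_i\le v_i(A_i)$ for all $g\in A_j$. The first inequality follows from (I2) if $A_j$ is marked, and from (I1) and monotonicity otherwise.

For (b), a marked bundle $A_j$ has value $U_j+1\ge1$ to its owner, so it is nonempty. After one deletion, it is still worth at least $U_j$ to her. So after all the deletions, each agent $i$ values her own bundle at least $U_i$. By (I1) and (I2), she values every bundle at most $U_i$.

For (c), if no bundle is marked then the allocation is already envy-free, and we take $p=0$. Otherwise take $p_j=1-t_j$. The total is at most $n-1$, and (I1) gives $v_i(A_i)+p_i=U_i+1\ge v_i(A_j)+p_j$. \qed

\section{Conclusion}
Restricting the marginal values is enough to obtain exact envy-freeness after a limited donation. With bounded integer marginals, $O(\sqrt m)$ items suffice for every fixed number of agents. The donation is independent of $m$ for any finite set of marginals when $n$ is a prime power, and for binary marginals when $n$ is arbitrary.

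We leave three questions open. Does a bound independent of $m$ hold for every $n$? What is the right dependence on $n$ in Theorem~\ref{thm:main}(a)? Can the allocations of Theorem~\ref{thm:main} be found efficiently for fixed $n$ and $k$?

\end{document}
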